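# The Exact Gain of Markov Resampling for ℓ¹-Regularized Regression With Finite-Rank Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gong, Zou and Xu proposed training ℓ¹-regularized least squares regression (ℓ¹-LSR) on a Markov chain produced by accepting or rejecting random candidates. We determine how much any such scheme can gain when the kernel has finite rank, outputs are bounded, candidates are fresh draws, and rejections are forgotten. Let $\psi$ be the residual times the orthonormalized feature vector, and suppose that its covariance is nonsingular. Random sampling of $n$ points gives excess error asymptotic to $E|\psi|^2/n$. For every resampling scheme retaining $n$ points, ℓ¹-LSR with vanishing regularization has local worst-case excess error at least $(V_*-o(1))/n$, where
$$V_*=\max_{\beta:\ 1+\beta\cdot\psi\ge0\ \mathrm{a.s.}}\Big(E\big[|\psi|\sqrt{1+\beta\cdot\psi}\,\big]\Big)^2 .$$
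A uniformly ergodic rule with finite auxiliary memory comes arbitrarily close to this constant. It needs no knowledge of the distribution, and the final fit uses no weights or altered labels. The optimal constant is strictly below that of random sampling unless $\psi$ lies on a sphere.

**Index Terms**—ℓ¹ regularization, learning theory, local minimax bound, Markov resampling, uniformly ergodic Markov chain (u.e.M.c.).

## I. Introduction

Kernel regression with an ℓ¹ coefficient penalty has mostly been analyzed for independent samples [2]–[4]. Gong, Zou and Xu [1] treated u.e.M.c. samples of size $m$ and gave rates approaching $1/m$ as the complexity exponent of the kernel tends to zero, under further mixing and regularity conditions. They also proposed generating the chain by a Metropolis rule that favors points with small loss under a preliminary model.

Their theorems concern the stationary law of the chain, but their rule changes that law. With skewed noise the resulting estimator can be inconsistent even if the preliminary model is exact (Section V). This raises a question. If the learner stays the same and the acceptance rule is free, how much can be gained without knowing the noise distribution?

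We answer this for finite-rank kernels, where random sampling already attains the order $1/m$. The contributions are the following.

1) We prove a local minimax lower bound, with the explicit constant $V_*$, for all schemes that forget their rejections. The schemes may have unlimited memory of accepted points.

2) We construct a Markov rule with finite auxiliary memory that attains $V_*$ to any prescribed accuracy.

3) We show why simpler rules fall short. Under additive noise and constant leverage, a first-order unbiased rule gains nothing if it is of Metropolis type, and at most a sharp factor of two if it is reversible. A further result, independent of the kernel, concerns rules that preserve the whole regression function.

Section II fixes the setting and Section III states the bounds. Section IV describes the algorithm, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

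## II. Preliminaries

### A. Resampled Input Processes

Let $X\subset\mathbb R^d$ be compact and $Z=X\times[-M,M]$. We write $\mu(g)=\int g\,d\mu$.

*Definition 1:* A *resampling scheme* first draws $N_0$ independent pilot points from the data law $\rho$, where $0\le N_0\le m$. For $t=1,\dots,m$, it chooses $a_t:Z\to[0,1]$ using the pilot, $z_1,\dots,z_{t-1}$ and an independent random seed. It draws fresh candidates $z\sim\rho$ and accepts each with probability $a_t(z)$. The first accepted candidate is $z_t$. We require $\rho(a_t)>0$ almost surely.

Thus $z_t$ has conditional law $a_t\rho/\rho(a_t)$. Rejections are unlimited, but neither the rejected points nor their number are recorded.

*Definition 2:* A *Markov rule* accepts with a probability $a(z_{t-1},z)$, where $a$ is fixed after the pilot. Each candidate may carry an independent *tag* with a fixed law, and $a$ may depend on both tags. The learner ignores tags. The chain, with transition kernel $P$ and stationary law $\pi$, is a u.e.M.c. if $\sup_z\|P^k(z,\cdot)-\pi\|_{TV}$ decays geometrically.

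The rule of [1], read as a chain of accepted points, is the *Metropolis rule*
$$a(z,z')=\min\{1,w(z')/w(z)\}\tag{1}$$
with $w(x,y)=\exp(-(y-f_0(x))^2)$, where $f_0$ is fitted to the pilot.

### B. The ℓ¹-Regularized Estimator

Let $K(x,x')=\phi(x)\cdot\phi(x')$, with $\phi:X\to\mathbb R^p$ continuous, and let $\mathcal H_0$ be the span of the coordinates of $\phi$. The ℓ¹-LSR estimator $f_{\mathbf z}=\sum_t c_tK(x_t,\cdot)$ minimizes
$$\frac1m\sum_{t=1}^m(f(x_t)-y_t)^2+\lambda\sum_{t=1}^m|c_t| .$$

Fix a law $\rho$ with $\rho(\phi\phi^\top)$ nonsingular, and put $\Phi=\rho(\phi\phi^\top)^{-1/2}\phi$. For a law $\mu$ with $H_\mu=\mu(\Phi\Phi^\top)$ nonsingular, the best predictor in $\mathcal H_0$ has coefficients $\theta(\mu)=H_\mu^{-1}\mu(y\Phi)$. The *excess error* of $\theta\cdot\Phi$ over that predictor is
$$(\theta-\theta(\mu))^\top H_\mu(\theta-\theta(\mu)).$$
Write $f_{\mathbf z}=\theta_{\mathbf z}\cdot\Phi$ and $\psi(z)=(y-\theta(\rho)\cdot\Phi(x))\Phi(x)$. Then
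$$\rho(\psi)=0,\qquad \theta(\mu)-\theta(\rho)=H_\mu^{-1}\mu(\psi).\tag{2}$$

We assume that $\rho(\psi\psi^\top)$ is nonsingular. For unit vectors $v$, the variables $v\cdot\psi$ are then centered and uniformly bounded, with variance bounded below. Hence, for some $c_0>0$,
$$\rho(v\cdot\psi<-c_0)\ge c_0\qquad\text{for all }|v|=1.\tag{3}$$

*Definition 3:* Fix $\delta_m\to0$ with $m\delta_m^2\to\infty$. The *local risk* $\mathcal R_m$ is the supremum of the expected excess error of $f_{\mathbf z}$ over data laws $\rho'$ with $|d\rho'/d\rho-1|\le\delta_m$.

The neighborhood prevents a scheme from succeeding by having the answer built in. It may contain laws whose regression function lies outside $\mathcal H_0$.

*Definition 4:* The *standard model* has $y=f_\rho(x)+\xi$, where $f_\rho\in\mathcal H_0$, the centered noise $\xi$ is independent of $x$, $\mathcal H_0$ contains the constants, and $|\Phi(x)|^2\equiv p$.

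The last two conditions hold for $K\equiv1$, and for Dirichlet kernels with uniform inputs on a period.

## III. Sharp Bounds on Generalization Performance

Define
$$V_0=\rho(|\psi|^2),\qquad V_*=\max_{\beta:\ 1+\beta\cdot\psi\ge0\ \rho\text{-a.s.}}\Big[\rho\big(|\psi|\sqrt{1+\beta\cdot\psi}\big)\Big]^2 .$$
The feasible set is compact by (3). The classical constant for least squares with random sampling is $V_0$.

**Proposition 1.** *We have*
$$[\rho(|\psi|)]^2\le V_*=\inf\{\rho(|\psi|^2/q):\ q>0,\ \rho(q)=1,\ \rho(q\psi)=0\}\le V_0 .\tag{4}$$
*Moreover, $V_*=V_0$ if and only if $\psi$ lies almost surely on a sphere, with any center.*

**Theorem 1.** *Let $\lambda$ be chosen in any way from the retained data, subject to $0<\lambda\le\lambda_m$ for a deterministic sequence $\lambda_m\to0$. Every sequence of resampling schemes satisfies*
$$\liminf_{m\to\infty}\,(m+N_0)\mathcal R_m\ge V_* .$$
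*In the standard model, this remains true if $\mathcal R_m$ is restricted to laws whose regression function belongs to $\mathcal H_0$.*

**Theorem 2.** *Let $\varepsilon>0$. For every sufficiently small $\eta>0$, depending on $\rho,K,M,\varepsilon$, Algorithm 1 below satisfies*
$$\limsup_{m\to\infty}\,(m+N_0)\mathcal R_m\le V_*+\varepsilon .$$
*The algorithm can be implemented as a Markov rule with tags. Outside a pilot event of exponentially small probability, it uses finitely many memory states and its chain is a u.e.M.c. The ergodicity constants and the mean number of candidates per accepted point are then bounded independently of $m$.*

Resampling therefore cannot improve the order $1/m$ in this setting, and its exact best gain is the factor $V_0/V_*$.

The closest earlier results concern optimal subsampling. Sampling in proportion to $|\psi|$ and using inverse probability weights gives the constant $[\rho(|\psi|)]^2$ [5]–[7]. That theory optimizes a weighted estimator over independent sampling probabilities. Likelihood corrections avoid weights but use a model for the outputs [8], [9], and residual censoring has been analyzed under Gaussian noise [10]. Work on data selection and super-teaching [11]–[13] studies selectors that can use the whole data set.

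Here the selector learns only from the points it retains, and the learner makes no correction. This produces the constraint $\rho(q\psi)=0$ in (4). To our knowledge, both the resulting constant and its attainability are new. The lower bound uses the van Trees inequality [14], as in the constrained estimation problems of [15].

We next consider fixed rules. For a u.e.M.c. and bounded $k$ with $\pi(k)=0$, let $\operatorname{av}(k)$ be the asymptotic variance of $m^{-1/2}\sum_tk(z_t)$.

*Definition 5:* A uniformly ergodic Markov rule is *first-order unbiased* at $\rho$ if $H_\pi$ is nonsingular, $\theta(\pi)=\theta(\rho)$, and
$$\theta(\pi_s)=\theta((1+sh)\rho)+o(s)$$
for every bounded $h$ with $\rho(h)=0$. Here $\pi_s$ is the stationary law when candidates come from $(1+sh)\rho$.

By Lemma 1 and the central limit theorem, such a rule with $\lambda=m^{-2}$ makes $\sqrt m(\theta_{\mathbf z}-\theta(\rho))$ asymptotically normal. The trace of the limiting covariance is
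$$V(a)=\sum_{j=1}^p\operatorname{av}\big((H_\pi^{-1}\psi)_j\big).$$

**Theorem 3.** *In the standard model, let a rule be first-order unbiased at $\rho$. If its chain is reversible, then $V(a)\ge V_0/2$, and no larger universal constant can replace $1/2$. If it has the form (1), with $w$ bounded between positive constants, then $V(a)\ge V_0$.*

For kernels of infinite rank, one may ask a rule to preserve the entire regression function. The last theorem involves no kernel.

**Theorem 4.** *Let $\rho_X$ be atomless, and let $a$ be a fixed Markov rule with $\inf a>0$. Suppose that, for every law $\rho$ on $Z$ with marginal $\rho_X$, the stationary law has regression function $f_\rho$. Then, for every such law, $\pi(dy|x)=\rho(dy|x)$ almost everywhere. Furthermore,*
$$\operatorname{av}(k)\ge\pi(k^2)\qquad\text{for }k(z)=f(x)(y-f_\rho(x)),\quad f\text{ bounded}.$$

The noise enters the minimization defining ℓ¹-LSR through sums of these functions $k$. Their asymptotic variances are thus no smaller than under independent sampling with inputs from $\pi_X$ and outputs from $\rho(dy|x)$.

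## IV. A Nearly Optimal Learning Strategy With Markov Resampling

Sampling from a density $q$ that nearly attains (4) makes the *weighted* estimator accurate. We force the unweighted estimator to follow it. A memory vector records the discrepancy between their estimating equations, and a large discrepancy triggers the acceptance of a point that reduces it. Because $\rho(q\psi)=0$, the discrepancy has almost no drift, so few points are spent on correction.

The correction step borrows the idea of Blackwell approachability [16]. Related feedback appears in herding [17] and online thinning [18].

For $0<\eta\le1/2$, $v\in\mathbb R^p$ and $s\in\mathbb R$, put
$$L_\eta(v,s)=\min_{\eta\le q\le1/\eta}\Big\{\frac{|v|^2+\eta}{q}+sq\Big\}.$$
The minimizer $q_\eta(v,s)$ is $\sqrt{(|v|^2+\eta)/s}$ clipped to $[\eta,1/\eta]$ when $s>0$, and is $1/\eta$ otherwise. It is continuous, and $\partial_sL_\eta=q_\eta$.

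**Algorithm 1: Balanced Markov Resampling**

*Initialization:* $N_0=\lceil\eta m\rceil$, $\lambda=m^{-2}$, $R=\eta^{-6}$, $W_0=0$.

1) Draw the pilot, with empirical law $\hat\rho$, and fit $f_0$ by ℓ¹-LSR. Set
$$\hat\Phi=\hat\rho(\phi\phi^\top)^{-1/2}\phi,\qquad\hat\psi=(y-f_0(x))\hat\Phi(x).$$
Test that the inverse exists and that, for each unit vector $v$, some pilot point has $v\cdot\hat\psi<-\eta$. If the test fails, accept $m$ random points and go to step 4.

2) Maximize $\hat\rho(L_\eta(\hat\psi,\alpha+\beta\cdot\hat\psi))-\alpha$ over $|(\alpha,\beta)|\le1/\eta$. At a maximizer, set
$$\hat q=q_\eta(\hat\psi,\alpha+\beta\cdot\hat\psi),\qquad B=\hat\rho(\hat q\hat\Phi\hat\Phi^\top),\qquad D=\hat\psi-B\hat\psi/\hat q .$$

3) For $t=1,\dots,m$, take one of the following steps.

- *Free step, if $|W_{t-1}|\le R$.* Accept with probability $\eta\hat q(z)$. Set $W_t=[\zeta_t(W_{t-1}+D(z_t))]$, where the independent multiplier $\zeta_t$ equals $0,1,2$ with probabilities $\eta^{16},1-2\eta^{16},\eta^{16}$.
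- *Forced step, otherwise.* Accept exactly when $W_{t-1}\cdot\hat\psi(z)<-\eta|W_{t-1}|$. Set $W_t=[W_{t-1}+\hat\psi(z_t)]$.

Here $[\,\cdot\,]$ rounds each coordinate randomly to an adjacent multiple of $\eta^2$, preserving its mean.

4) Fit ℓ¹-LSR to $z_1,\dots,z_m$.

Each forced acceptance set is relatively open and contains a pilot point. It therefore has positive probability almost surely, and the algorithm terminates. Rounding makes the memory discrete, while the multipliers provide regeneration. The powers of $\eta$ are chosen to simplify the proof and are not tuned for practice.

## V. Examples

### A. Bias of the Metropolis Rule

Take $K\equiv1$, and let $y$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Use the exact preliminary model $f_0=0$. For (1),
$$\pi(dz)P(z,dz')\propto\min\{w(z),w(z')\}\rho(dz)\rho(dz').\tag{5}$$
Hence $\pi(y=2)=3/(4e^3+5)$. As $m\to\infty$ and $\lambda\to0$, the estimator converges to about $-0.89$, although $f_\rho=0$.

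### B. Values of the Optimal Constant

In the standard model, $|\psi|=\sqrt p\,|\xi|$ and $\beta\cdot\psi=(\beta\cdot\Phi(x))\xi$. Conditioning on $x$, and using the constants in $\mathcal H_0$, gives
$$V_*=p\max_{b:\ 1+b\xi\ge0\ \mathrm{a.s.}}\big(E[|\xi|\sqrt{1+b\xi}\,]\big)^2 .$$
For symmetric noise, concavity shows that $b=0$ is optimal.

| Noise | Best unweighted ratio $V_*/V_0$ | Weighted ratio |
|---|---|---|
| Uniform | $3/4$ | $3/4$ |
| Symmetric triangular | $2/3$ | $2/3$ |
| $\pm1$ with probability $u/2$ each, otherwise $0$ | $u$ | $u$ |
| Centered Bernoulli$(u)$ | $1$ | $4u(1-u)$ |

Both the gain over random sampling and the cost of leaving the learner unweighted can therefore be arbitrarily large.

### C. A Reversible Rule That Nearly Halves the Error

Take $K\equiv1$ and the three-point noise above, with $0<u\le1/3$. Denote its law by $\nu$. Define transitions between residuals by
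$$P(\pm1,0)=u,\qquad P(\pm1,\pm1)=\frac{u(1-u)}{2(1+u)},\qquad P(0,\pm1)=\frac{u(1+u)}{2(1-u)},$$
where the signs in the middle formula agree. Row sums determine the other entries, and all entries are positive. The rule $a(r,r')=(u/2)P(r,r')/\nu(r')$ realizes this chain.

The chain is reversible, with $\pi(\pm1)=(1+u)/4$, and $P\xi=-\frac{1-u}{1+u}\xi$. It follows that $\pi(h\,(I+P)\xi)=\rho(h\xi)$ for all bounded $h$. Lemma 3 gives first-order unbiasedness and
$$V(a)=\frac{1+u}{2}\,V_0 .$$
This proves the sharpness in Theorem 3. Since $V_*=uV_0$, first-order unbiased reversible rules miss the optimum by an unbounded factor as $u\to0$.

## VI. Conclusion

For finite-rank kernels and nondegenerate bounded data, resampling that forgets its rejections can reduce the local minimax constant of ℓ¹-LSR from $V_0$ to $V_*$, and no further. Our rule approaches this limit by oversampling informative points and balancing their residuals. We have not determined the optimal constant for kernels of infinite rank, or under a prescribed bound on the number of rejections.

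## Appendix A: Main Tools

Constants $C$ depend only on $\rho,K,M$.

**Lemma 1.** *For every sample, $G=m^{-1}\sum_t(y_t-f_{\mathbf z}(x_t))\Phi(x_t)$ satisfies $|G|\le C\sqrt\lambda$. Also, $\|f_{\mathbf z}\|_\infty\le C/\lambda$.*

*Proof:* Let $r_t=y_t-f_{\mathbf z}(x_t)$. Comparison with $f=0$ gives $m^{-1}\sum r_t^2+\lambda\sum|c_t|\le M^2$, which proves the second claim. Varying $c_i$ gives $|m^{-1}\sum_tr_tK(x_i,x_t)|\le\lambda/2$. Multiply by $r_i/m$ and sum over $i$ to obtain
$$\Big|m^{-1}\sum_tr_t\phi(x_t)\Big|^2\le\lambda M/2 .\qquad∎$$

**Lemma 2.** *The function $J_\eta(\alpha,\beta)=\rho(L_\eta(\psi,\alpha+\beta\cdot\psi))-\alpha$ attains its maximum $V_\eta$. Its maximizers lie in a compact set independent of $\eta$. At each maximizer, $q=q_\eta(\psi,\alpha+\beta\cdot\psi)$ satisfies*
$$\rho(q)=1,\qquad\rho(q\psi)=0,\qquad\rho\big((|\psi|^2+\eta)/q\big)=V_\eta .$$
*Finally, $V_\eta\downarrow V_*$ as $\eta\downarrow0$.*

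*Proof:* In the definition of $L_\eta$, try $q=1/2$ when $s\ge0$ and $q=3/2$ otherwise. This gives
$$J_\eta(\alpha,\beta)\le2V_0+1-\tfrac12\rho(|\alpha+\beta\cdot\psi|).$$
The last expectation is a norm on $\mathbb R^{p+1}$, so a maximum exists. The first-order conditions give the three identities. In particular $V_\eta\ge0$, which bounds the maximizers uniformly.

For any $q$ feasible in (4) and any feasible $\beta$, Cauchy–Schwarz gives
$$\big[\rho(|\psi|\sqrt{1+\beta\cdot\psi})\big]^2\le\rho(|\psi|^2/q)\,\rho(q(1+\beta\cdot\psi))=\rho(|\psi|^2/q).\tag{6}$$
Thus $V_\eta\ge V_*$.

As $\eta\downarrow0$, $L_\eta(v,s)$ decreases to $2|v|\sqrt s$ for $s\ge0$, and to $-\infty$ for $s<0$. Let $(\alpha,\beta)$ be a limit point of maximizers. Monotonicity and continuity give $\lim V_\eta\le J_{\eta'}(\alpha,\beta)$ for each $\eta'$. Let $\eta'\downarrow0$. Monotone convergence shows that $\alpha+\beta\cdot\psi\ge0$ almost surely and
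$$\lim V_\eta\le2\rho\big(|\psi|\sqrt{\alpha+\beta\cdot\psi}\big)-\alpha\le2\sqrt{\alpha V_*}-\alpha\le V_* .$$
Here $\alpha\ge0$ because $\rho(\psi)=0$, and $\alpha=0$ forces $\beta=0$ by (3). ∎

*Proof of Proposition 1:* Lemma 2 and (6) give the equality in (4). The choices $\beta=0$ and $q=1$ give the inequalities. Equality in (6) with $q=1$ means $|\psi|^2=V_0(1+\beta\cdot\psi)$ almost surely. Since $\rho(\psi)=0$, this holds for some $\beta$ exactly when $\psi$ lies on a sphere. ∎

The next lemma is the usual perturbation formula for stationary laws [19], specialized to accept/reject chains. Inner products are in $L^2(\pi)$.

**Lemma 3.** *Let a Markov rule be uniformly ergodic at $\rho$. Let $h,k$ be bounded, with $\rho(h)=\pi(k)=0$, and put $g=\sum_{j\ge0}P^jk$. Then $\pi_s\to\pi$ in total variation, and*
$$\frac{d}{ds}\pi_s(k)\Big|_{s=0}=\langle g,h\rangle-\langle Pg,Ph\rangle,\qquad \operatorname{av}(k)=\langle g,g\rangle-\langle Pg,Pg\rangle .$$
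*For a reversible chain, the derivative equals $\langle(I+P)k,h\rangle$.*

*Proof:* The perturbed transition kernel satisfies
$$P_sg-Pg=s\,\frac{P(gh)-Pg\,Ph}{1+sPh}.$$
It is uniformly $O(s)$-close to $P$ in total variation, so it is uniformly ergodic for small $s$. We have $k=g-Pg$ and $\|g\|_\infty=O(\|k\|_\infty)$. The identity $\pi_s(k)=\pi_s(P_sg-Pg)$ now gives both the convergence and the derivative. The variance formula is that of the central limit theorem for u.e.M.c. [20, Ch. 17]. In the reversible case, $(I-P^2)g=(I+P)k$. ∎

## Appendix B: Proofs of Main Results

### A. The Lower Bound

*Proof of Theorem 1:* Put $n=m+N_0$. We may pass to a subsequence on which $n\mathcal R_m$ converges to its lower limit, and assume that this limit is finite. Let $\beta$ attain $V_*$, and define
$$h=\frac{\psi}{|\psi|}\sqrt{1+\beta\cdot\psi},$$
with $h=0$ where $\psi=0$. Then $h$ is bounded, $|h|^2\le1+\beta\cdot\psi$, and $\rho(\psi\cdot h)=\sqrt{V_*}$.

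Consider laws $d\rho_s\propto e^{\ell_s}d\rho$, smooth in $s\in\mathbb R^p$, where $\ell_0=0$ and $\nabla_s\ell_s=h+O(|s|)$ uniformly. One choice is $\ell_s=s\cdot h$. For small $c>0$, the laws with $|s|\le c\delta_m$ lie in the neighborhood of Definition 3. By (2),
$$\operatorname{div}_s\theta(\rho_s)=\sqrt{V_*}+O(\delta_m).\tag{7}$$

Number all $n$ retained points consecutively, taking $a_i\equiv1$ for the pilot. Given the past and the seed, $z_i$ has density proportional to $a_ie^{\ell_s}$ with respect to $\rho$. The score of the retained sample is therefore
$$S=\sum_{i=1}^n\big(\nabla\ell_s(z_i)-E_s[\nabla\ell_s(z_i)\mid\text{past, seed}]\big).$$
Orthogonality of martingale differences gives
$$E_s|S|^2\le n+\beta\cdot E_s\sum_{i=1}^n\psi(z_i)+O(n\delta_m).\tag{8}$$

Each pilot point contributes $O(\delta_m)$ to the expected sum. For the training points,
$$\frac1m\sum\psi(z_i)=G+\Big(\frac1m\sum\Phi(x_i)\Phi(x_i)^\top\Big)(\theta_{\mathbf z}-\theta(\rho)).$$
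By Lemma 1, the expected norm of this vector is $O(\sqrt{\lambda_m}+\sqrt{\mathcal R_m}+\delta_m)=o(1)$. Thus (8) is at most $n(1+o(1))$, uniformly in $s$.

Give $s$ a prior density $\omega$ supported in $|s|\le c\delta_m$, obtained by rescaling a fixed smooth compactly supported density with finite Fisher information. The information of $\omega$ is $O(\delta_m^{-2})=o(n)$. Integration by parts yields
$$E\big[(\theta_{\mathbf z}-\theta(\rho_s))\cdot(S+\nabla\log\omega(s))\big]=E\operatorname{div}_s\theta(\rho_s).$$
Since $E_sS=0$, Cauchy–Schwarz and (7) give
$$E|\theta_{\mathbf z}-\theta(\rho_s)|^2\ge(V_*-o(1))/n .$$
The first assertion follows because $H_{\rho_s}\succeq(1-\delta_m)I$.

In the standard model, Section V-B lets us take $h=\Phi(x)h_0(\xi)/\sqrt p$, where $h_0(\xi)=\operatorname{sign}(\xi)\sqrt{1+b\xi}$. Put $u_s(x)=s\cdot\Phi(x)/\sqrt p$, and choose instead
$$e^{\ell_s}=1+\frac{u_s(x)h_0(\xi)}{1-u_s(x)\rho(h_0)}.$$
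This family has the required properties. Its regression function is exactly $f_\rho+\rho(\xi h_0)u_s\in\mathcal H_0$. ∎

### B. Pilot and Memory Estimates

Fix a small $\eta$. An event is *overwhelming* if its complement has probability $O(e^{-cm})$, uniformly over the data laws $\rho'$ of Definition 3. The constants in this probability may depend on $\eta$. Constants denoted by $C$ do not.

Let $f'$ be the best predictor in $\mathcal H_0$ under $\rho'$, and define
$$\psi'=(y-f'(x))\hat\Phi,\qquad f'-f_0=\Delta\cdot\hat\Phi,\qquad\mu=\hat q\rho'/\rho'(\hat q).$$
Given the pilot, free steps draw from $\mu$, and $\mu(\psi'/\hat q)=0$ exactly.

**Proposition 2.** *There is an overwhelming pilot event $\mathcal G$ on which the following hold.*

(i) *The test in step 1 succeeds, and $|\hat\Phi|,|\hat\psi|\le C$. Every forced acceptance set has $\rho'$-probability at least $c_0/2$.*

(ii) *We have $\eta I\preceq B\preceq CI$, and each of the following has norm at most $\eta^6$:*
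$$\mu(\hat\psi),\quad\mu(\hat\psi/\hat q),\quad\mu(\hat\Phi\hat\Phi^\top)-B,\quad\mu(\hat\Phi\hat\Phi^\top/\hat q)-I,\quad\rho'(\hat\Phi\hat\Phi^\top)-I .$$

(iii) *$\mu(|\psi'|^2/\hat q^2)\le V_\eta+\eta$.*

*Moreover, $E[|\Delta|^2\mathbf 1_{\mathcal G}]\le C/(\eta m)$.*

*Proof:* Take $\eta<c_0/4$ so small that the ball in step 2 contains every maximizer of $J_\eta$. By Hoeffding's inequality, Lemma 1 and $\delta_m\to0$, the pilot Gram matrix and $f_0$ are within any fixed tolerance of their values under $\rho$, with overwhelming probability.

The functions averaged in step 2 depend continuously on $z$, the Gram matrix, $f_0$ and $(\alpha,\beta)$. These parameters now range over a finite-dimensional compact set. A finite net and Hoeffding's inequality give uniform approximation of the averages. The empirical objective is therefore uniformly close to $J_\eta$, and its maximizer is close to a maximizer of $J_\eta$.

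Consequently, with overwhelming probability, $(\hat\Phi,\hat\psi,\psi',\hat q,B)$ is uniformly within any fixed tolerance of $(\Phi,\psi,\psi,q,\rho(q\Phi\Phi^\top))$, for some $q$ from Lemma 2. For these limiting objects and $\rho'=\rho$, the five expressions in (ii) vanish and the expression in (iii) is at most $V_\eta$. Also, $B\succeq\eta I$ because $\hat\rho(\hat\Phi\hat\Phi^\top)=I$. This proves (ii) and (iii).

Apply (3) to a finite net of directions. With overwhelming probability, every unit $v$ has a pilot point with $v\cdot\psi<-c_0/2$. Together with (3) and $|\hat\psi-\psi|\le c_0/4$, this proves (i).

Finally, $\Delta=\hat\rho(\hat\psi)-\hat\rho(\psi')$. The first term is $O(1/m)$ by Lemma 1. On $\mathcal G$, the second has norm at most $C|\hat\rho((y-f')\Phi)|$. This is an average of $N_0$ independent bounded centered vectors, which gives the last claim. ∎

**Proposition 3.** *Condition on a pilot in $\mathcal G$. Then $|W_t|\le3R$ for all $t$, and each run of forced steps has length at most $L=\lceil9R/\eta\rceil$. With overwhelming probability, the fraction $F$ of forced steps is at most $C\eta^3$.*

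*Proof:* A rounding error has norm at most $\eta^2\sqrt p$. For small $\eta$, a forced step therefore gives
$$|W_t|^2\le|W_{t-1}|^2-2(\eta-\eta^2\sqrt p)|W_{t-1}|+C\le|W_{t-1}|^2-\eta R .\tag{9}$$
Since $|D|\le C/\eta$, a free step ends with $|W_t|\le3R$. The first two claims follow.

Proposition 2 gives $|\mu(D)|\le C/R$. Thus, at a free step,
$$E[|W_t|^2\mid\text{past}]\le(1+2\eta^{16})\mu(|W_{t-1}+D|^2)+p\eta^4\le|W_{t-1}|^2+C\eta^{-2}.\tag{10}$$
By Azuma's inequality, $\sum_t(|W_t|^2-E[|W_t|^2\mid\text{past}])\le m$ with overwhelming probability. Summing (9) and (10) then gives
$$0\le|W_m|^2\le m+Cm\eta^{-2}-\eta RmF .$$
Since $R=\eta^{-6}$, this proves the last claim. ∎

### C. The Upper Bound

*Proof of Theorem 2:* Work on $\mathcal G$. Let $e_t$ be the error introduced by the multiplier and rounding at step $t$. These errors are martingale differences, with
$$E[|e_t|^2\mid\text{past}]\le2\eta^{16}(2R)^2+p\eta^4\le C\eta^4 .$$
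The memory recursion sums to
$$W_m=\sum_{t=1}^m\hat\psi(z_t)-B\sum_{t\ \mathrm{free}}\frac{\hat\psi(z_t)}{\hat q(z_t)}+\sum_{t=1}^me_t .\tag{11}$$
Define
$$A=\frac1m\sum_{t=1}^m(\hat\Phi\hat\Phi^\top)(x_t),\qquad A'=\frac1m\sum_{t\ \mathrm{free}}\frac{(\hat\Phi\hat\Phi^\top)(x_t)}{\hat q(z_t)},\qquad U=\frac1m\sum_{t\ \mathrm{free}}\frac{\psi'(z_t)}{\hat q(z_t)} .$$
Whether a step is free is determined by the past. Hence $U$ is a martingale average, and
$$E[|U|^2\mid\text{pilot}]\le(V_\eta+\eta)/m .$$

Azuma's inequality and Propositions 2 and 3 show that $\|A-B\|+\|A'-I\|\le C\eta^3$ on an overwhelming event $\mathcal G'\subset\mathcal G$. On that event,
$$\|A^{-1}\|\le2/\eta,\qquad\|A^{-1}B-I\|+\|A^{-1}BA'-I\|\le C\eta^2 .\tag{12}$$

Write $f_{\mathbf z}-f'=\Xi\cdot\hat\Phi$. Lemma 1 gives
$$\frac1m\sum_t\hat\psi(z_t)=A(\Delta+\Xi)+\hat G,\qquad|\hat G|\le C/m .$$
Insert (11) and use $\hat\psi=\psi'+\hat\Phi\hat\Phi^\top\Delta$. We obtain
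$$\Xi=A^{-1}BU+(A^{-1}BA'-I)\Delta+A^{-1}\Big(\frac{W_m-\sum_te_t}{m}-\hat G\Big).$$
By (12) and Minkowski's inequality,
$$\big(mE[|\Xi|^2\mathbf 1_{\mathcal G'}]\big)^{1/2}\le(1+C\eta^2)\sqrt{V_\eta+\eta}+C\eta^{3/2}+C\eta+o(1).$$

On $\mathcal G'$, the excess error is at most $(1+\eta^6)|\Xi|^2$. Elsewhere it is at most $Cm^4$ by Lemma 1, so the complement contributes $o(1/m)$. Therefore
$$\limsup_m(m+N_0)\mathcal R_m\le V_\eta+C\eta .$$
Lemma 2 gives the risk bound.

For the Markov implementation, give each candidate a tag $(v,\omega)$. The variable $v$ has a fixed law charging every point of $\eta^2\mathbb Z^p$, and $\omega$ is independent and uniform on $[0,1]$. At step $t$, require $v=W_{t-1}$ in addition to the stated acceptance condition. Use the accepted $\omega$ to generate the multiplier and rounding. The law of the retained sample is unchanged, and $W_t$ is a function of the current tagged point. This is a Markov rule.

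On $\mathcal G$, take as state space the tagged points that can be accepted with $|v|\le3R$. This set is invariant and involves finitely many memory values. From any state, the memory reaches the free region within $L$ steps. Each free step sends it to $0$ with probability at least $\eta^{16}$, and $0$ is free. Thus it equals $0$ after $L+1$ steps with probability at least $\eta^{16(L+1)}$, and the next tagged point then has a fixed law. This is Doeblin's condition, with constants independent of $m$.

The acceptance probability is at least $\min\{\eta^2,c_0/2\}$ times the smallest probability of a lattice tag with $|v|\le3R$. This bounds the mean number of candidates. ∎

### D. Restricted Rules

*Proof of Theorem 3:* Put $\chi=H_\pi^{-1}\psi$, which is centered under both $\rho$ and $\pi$. Apply Definition 5, (2) and Lemma 3 with $h=\chi_j$. This gives $\langle(I+P)\chi_j,\chi_j\rangle=\rho(\psi_j\chi_j)$.

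In the standard model, $\rho(\psi\psi^\top)=\rho(\xi^2)I$ and $\operatorname{tr}H_\pi=p$. Hence
$$\sum_j\langle(I+P)\chi_j,\chi_j\rangle=\rho(\xi^2)\operatorname{tr}H_\pi^{-1}\ge p\,\rho(\xi^2)=V_0 .$$
For $k=(I-P)g$, the spectral theorem gives
$$\langle(I+P)k,k\rangle=\langle(I-P)(I-P^2)g,g\rangle\le2\operatorname{av}(k).$$
This proves $V(a)\ge V_0/2$.

If $P$ is positive semidefinite, the factor $2$ can be replaced by $1$. The Metropolis chain has this property by (5), since
$$\min\{w,w'\}=\int_0^\infty\mathbf 1_{w>r}\mathbf 1_{w'>r}\,dr .$$
Section V-C proves sharpness of the reversible bound. ∎

*Proof of Theorem 4:* The stationary law has density
$$A_\rho(z')=\int\frac{a(z,z')}{\rho(a(z,\cdot))}\,\pi(dz)$$
with respect to $\rho$, where any tags are integrated out. Since $\inf a>0$, the chains for all data laws satisfy Doeblin's condition with a common constant. Their transition kernels are Lipschitz in the data law in total variation, and hence so are their stationary laws. Thus
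$$\sup_z|A_\rho(z)-A_{\rho'}(z)|\le C_a\|\rho-\rho'\|_{TV}.$$

Fix a measurable $y:X\to[-M,M]$ and a measurable set $T\subset X$. Form $\rho'$ by replacing the conditional law on $T$ with $(\delta_{y(x)}+\delta_M)/2$. Preservation of its mean forces $A_{\rho'}(x,y(x))=A_{\rho'}(x,M)$ almost everywhere on $T$. Therefore
$$|A_\rho(x,y(x))-A_\rho(x,M)|\le C'_a\rho_X(T)\qquad\text{almost everywhere on }T .$$
Because $\rho_X$ is atomless, $X$ has finite partitions into sets of arbitrarily small mass. The difference thus vanishes almost everywhere. Take $y(x)$ to be a conditional quantile of $\rho$ and integrate over its level. This gives $A_\rho(x,y)=A_\rho(x,M)$ for $\rho$-almost every $(x,y)$, proving the first assertion.

Now apply that assertion to $(1+sk)\rho$, which has marginal $\rho_X$. It gives
$$\pi_s(k)=s\int\rho(k^2\mid x)\,\pi_s(dx)=s\,\pi(k^2)+o(s).$$
The form $\langle g,h\rangle-\langle Pg,Ph\rangle$ in Lemma 3 is positive semidefinite. Cauchy–Schwarz for this form yields
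$$[\pi(k^2)]^2\le\operatorname{av}(k)\big(\pi(k^2)-\langle Pk,Pk\rangle\big)\le\operatorname{av}(k)\,\pi(k^2).\qquad∎$$
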